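\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}_{\gamma}}

\title{\LARGE \bf
The Steiner Diameter Governs Distributed Maximization\\ of Approximately Submodular Functions
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Agents on a connected graph hold monotone set functions with submodularity ratio at least $\gamma$, and must agree on $K$ elements that approximately maximize the average of these functions. We determine the number of communication steps that this requires on every graph, up to logarithmic factors. It is the Steiner $\nu$-diameter of the graph, i.e., the largest number of edges needed to connect $\nu$ agents, where $\nu=2+\lfloor\sqrt{(1-\gamma)K}\rfloor$. We give a randomized algorithm that comes arbitrarily close to the greedy ratio $1-e^{-\gamma}$ in this many steps. We then show that, for large ground sets, no algorithm attains any constant ratio faster, even with unlimited local computation and messages of polynomial length. For submodular functions the answer is the usual diameter. For any fixed $\gamma<1$ and large $K$ it is the number of agents, whatever the topology.
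\end{abstract}

\section{Introduction}
In many network problems, each agent has its own objective and all agents must settle on one common decision. When the decision is a set of $K$ sensors, features or facilities, the objectives are often submodular or close to it. Closeness is commonly measured by the submodularity ratio $\gamma\in(0,1]$, and the centralized greedy algorithm attains a $1-e^{-\gamma}$ fraction of the optimum \cite{das}. No algorithm that evaluates the objective polynomially many times has a better constant ratio \cite{harshaw}.

Ye and Sundaram \cite{ye} showed how to approach this guarantee on any connected graph $\G$. Their agents reach consensus once for each selected element, which takes $K(T+1+d(\G))$ steps in total, where $T$ is the length of an averaging phase and $d(\G)$ is the diameter. This gives a tradeoff between communication and performance for one algorithm, and the tradeoff has the same form for $\gamma=1$ and for $\gamma<1$. In this paper we ask how many communication steps the problem itself requires, and which property of the network determines that number.

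\subsection*{Related Work}
For submodular local functions, continuous greedy methods have been developed for decentralized \cite{mokhtari} and federated \cite{rafiey,tran} settings. Moreover, $O(\log|V|)$ rounds of parallel function evaluations on a ground set $V$ suffice to approach the ratio $1-1/e$ \cite{brs,ene,fahrbach}. Computing each round by a network-wide sum gives $O(d(\G)\log|V|)$ steps, so the case $\gamma=1$ of our upper bound is essentially known. Qian and Singer \cite{qian} showed that the adaptive sampling technique used in this line of work fails for $\gamma<1$, and recovered it under the stronger assumption of differential submodularity. Under a bound on the submodularity ratio alone, the best distributed result that we know of is that of \cite{ye}.

Assadi and Khanna \cite{assadi} proved a nearly logarithmic lower bound on the number of rounds for maximum coverage, in a model where the ground set is divided among the machines. Dobzinski and Vondr\'ak \cite{dobzinski} showed that beating the ratio $3/4$ for a sum of submodular functions takes exponentially many bits. Steiner trees appear in \cite{topology} in bounds on the total number of bits exchanged by a given set of terminals. Here they measure delay, and the number of terminals is set by $K$ and $\gamma$.

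We use several known ideas. These are multiplicative weights in place of greedy choices \cite{streeter}, sampling by Poisson clocks \cite{calinescu}, time-dependent weighting of gains \cite{harshaw}, and threshold sampling \cite{brs,fahrbach}. Averaging small clusters more often than large ones comes from hierarchical local SGD \cite{lin,wang}. Our lower bound uses round elimination \cite{miltersen}, in an information-theoretic multiparty form as in \cite{alon,assadi}.

\subsection*{Contributions}
Let $\nu=2+\lfloor\sqrt{(1-\gamma)K}\rfloor$, and let $d_\nu(\G)$ be the Steiner $\nu$-diameter of $\G$. We give an algorithm with expected ratio $1-e^{-\gamma}-O(\epsilon)$ that takes $O(\epsilon^{-4}d_\nu(\G)\log^5|V|)$ steps (Theorem~\ref{thm:upper}). Its messages contain $O(|V|)$ numbers, as in \cite{ye}. Since $d_\nu(\G)$ is less than the number of agents, a nearly linear number of steps suffices for every $K$.

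We then prove that on every graph, any constant ratio requires $\tilde\Omega(d_\nu(\G))$ steps (Theorem~\ref{thm:lower}). This holds even though each agent knows its whole function and may compute anything about it. Thus approximate submodularity can be exponentially more expensive in communication steps than submodularity.

\subsection*{Notation and terminology}
We write $m=|V|$, $h(A|B)=h(A\cup B)-h(B)$ and $h(v|B)=h(\{v\}|B)$. The vector of all marginal gains at $B$ is $h(\cdot|B)\in\mathbb{R}^V$. Products, powers, exponentials, maxima and inequalities of vectors are taken entrywise. For a positive integer $t$, let $\ell(t)$ be the largest power of two that divides $t$. The symbols $\tilde\Omega$ and $\tilde\Theta$ hide factors that are polylogarithmic in $m$ and the number of agents.

\section{Problem Formulation}
We begin with the class of objectives and the graph parameter.

\begin{definition}\label{def:ratio}
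For $\gamma\in(0,1]$, let $\F$ be the class of monotone nondecreasing functions $h:2^V\to\mathbb{R}_{\ge0}$ with $h(\emptyset)=0$ and
\begin{equation}\label{eq:ratio}
\sum_{v\in A\setminus B}h(v|B)\ge\gamma\,h(A|B),\quad\forall A,B\subseteq V.
\end{equation}
\end{definition}

These are the functions with submodularity ratio at least $\gamma$, and $\gamma=1$ gives the submodular ones. The class $\F$ is closed under nonnegative combinations. It is also closed under the truncation $h\mapsto\min\{h,a\}$ for $a\ge0$. Indeed, truncation caps every gain at $B$ at one value $a'\ge0$, and $\sum_v\min\{x_v,a'\}\ge\min\{\sum_vx_v,a'\}$ for $x\ge0$.

\begin{definition}[\cite{chartrand}]
The Steiner $k$-diameter $d_k(\G)$ of a connected graph $\G$ is the maximum, over all sets of at most $k$ nodes, of the least number of edges in a subtree of $\G$ that contains the set.
\end{definition}

Consider $n\ge2$ agents on an undirected connected graph $\G=(\mathcal N,\mathcal E)$. For $k\ge2$ we have $d(\G)=d_2(\G)\le d_k(\G)\le n-1$. Agent $i$ holds a function $f_i\in\F$. Given $1\le K\le m$, the agents wish to solve
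\begin{equation}\label{eq:problem}
\max_{S\subseteq V,\,|S|\le K}f(S),\qquad f\triangleq\frac1n\sum_{i\in\mathcal N}f_i .
\end{equation}
Let $S^*$ be an optimal solution. In one \emph{communication step}, each agent performs local computations and then sends one message to each neighbor. After a prescribed number of steps, all agents output the same set $\bar S$ with $|\bar S|\le K$. An algorithm has \emph{ratio} $\alpha$ if $\E f(\bar S)\ge\alpha f(S^*)$ for all inputs.

\begin{assumption}\label{as:model}
The steps are synchronous. All agents know $\G$, $V$, $K$ and $\gamma$, and share a source of randomness that is independent of the local functions.
\end{assumption}

Throughout the paper, we denote
\begin{equation*}
\delta\triangleq1-\gamma,\qquad\nu\triangleq2+\lfloor\sqrt{\delta K}\rfloor,\qquad d_\nu\triangleq d_\nu(\G).
\end{equation*}

\section{Distributed Multiplicative Weights Algorithm}
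The algorithm divides the agents into about $\nu$ groups of nearby agents. Each group builds its own set in batches. It samples elements according to its own weight vector, and raises the weights of the elements that are useful to it. Adjacent groups take the geometric mean of their vectors after every two batches, blocks of four groups do so after every four batches, and so on. The whole network synchronizes only polylogarithmically many times. The output is the \emph{union} of the sets of all groups. The main point is that this schedule keeps the entrywise maximum of the weight vectors small. Since the groups sample with the same random clocks, the union then fits within the budget.

Fix $\epsilon\in(0,1/4)$. Until the proof of Theorem~\ref{thm:upper}, we assume that $K\ge2500\epsilon^{-4}$. Let $N$ be the smallest power of two with $N\ge\nu$, and let $L=\lceil\log_2m\rceil$. Then $N\le3\sqrt K$, so
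\begin{equation}\label{eq:Nsmall}
16N<\epsilon^2K,\qquad 6N\le m .
\end{equation}
The groups are indexed by $c\in\{0,\dots,N-1\}$. For a power of two $q\le N$, a \emph{block of size $q$} is a set of groups of the form $\{jq,\dots,jq+q-1\}$. Let $h_c$ be the sum of $f_i/n$ over the agents of group $c$. Thus $h_c\in\F$ and $f=\sum_ch_c$. The variables of each group are stored at one or more agents, called its \emph{hosts}.

\begin{lemma}\label{lem:groups}
The agents can be partitioned into $N$ possibly empty groups, with hosts, such that the following hold with messages of $O(m)$ numbers.

(a) If the hosts of each group $c$ know a set $S_c$, they can all learn $h_c(S_c)$ and $h_c(\cdot|S_c)$ in at most $16d_\nu/N$ steps.

(b) Given one vector per group, all blocks of size $q$ can deliver the sum of their vectors to their hosts in at most $8qd_\nu/N$ steps.
\end{lemma}
\begin{proof}
Choose $\min\{n,\nu\}$ centers one at a time, each as far as possible from the previous ones \cite{gonzalez}. Let $\rho$ be the largest distance from an agent to its nearest center. The centers lie in a tree with $W_0\le d_\nu$ edges, and a closed walk around this tree uses each edge twice. If $n\le\nu$, then $\rho=0$. Otherwise the $\nu$ centers are pairwise at distance at least $\rho$, so $\nu\rho\le2W_0$. In both cases $\rho\le4d_\nu/N$.

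List the first $2W_0$ nodes of the walk, and repeat the last one until the length $W$ of the list is a power of two. Then $W\le4d_\nu$. The agent at position $j\in\{0,\dots,W-1\}$ hosts group $c$ if the intervals $[\frac jW,\frac{j+1}W)$ and $[\frac cN,\frac{c+1}N)$ meet. A center that first occurs at position $j$ joins group $\lfloor jN/W\rfloor$, which it hosts. Every other agent joins the group of its root in a shortest-path forest grown from the centers.

A block of size $q$ occupies $\max\{1,qW/N\}$ consecutive positions. Summing along them and returning the result takes at most $2(\max\{1,qW/N\}-1)\le8qd_\nu/N$ steps. Each edge carries at most two such sums, which proves (b). For (a), each center sends its set down its tree in the forest and collects the sums in $2\rho$ steps. We then apply (b) with $q=1$.
\end{proof}

When these bounds are less than one, the operation needs no communication.

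We next describe the work of a single group in one batch (Algorithm~\ref{alg:batch}). Multiplicative updates require bounded marginal gains. For $\gamma<1$, however, large marginal gains can appear as the set grows. The procedure first tries to remove the large gains, and then samples with the given rates $x$. Let
\begin{equation*}
b\triangleq\max\big\{1,\min\{K,\lfloor1/(2\delta)\rfloor\}\big\},
\end{equation*}
with $b=K$ if $\delta=0$. Either $b=K$ or $b\ge1/(4\delta)$, so
\begin{equation}\label{eq:bN}
bN^2\ge K/4 .
\end{equation}

\begin{algorithm}[t]
\caption{$\textsc{Batch}(h,B,x,\tau,\xi)$}\label{alg:batch}
\textbf{Input:} $h\in\F$, $B\subseteq V$, $x,\xi\in\mathbb{R}^V_{\ge0}$, $\tau>0$\\
\textbf{Output:} a set $B'\supseteq B$ and a vector $g\in[0,16\tau]^V$
\begin{algorithmic}[1]
\State $S=B$, $Q=0$, $X=\{v:h(v|S)>3\tau\}$
\While{$b\ge L$ and $X\ne\emptyset$ and $Q<b$}
  \For{$j=1,2,4,\dots$}
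    \State Add independent uniform draws from $X$ to $S$, increasing $Q$ by one per draw, until $j$ draws in total have been made from this $X$ or $Q=b$
    \State $X'=\{v\in X:h(v|S)>3\tau\}$
    \State Leave the for loop if $|X'|\le|X|/2$ or $Q=b$
  \EndFor
  \State $X=X'$
\EndWhile
\State $B_0=S$, and $S(s)\triangleq B_0\cup\{v:\xi_v\le sx_v\}$
\State Draw $s_0\in[0,1]$ uniformly and set $z=h(\cdot|S(s_0))$
\State If $\max_vz_v\le16\tau$, return $(S(1),z)$
\State Otherwise return $(S(1)\cup\{\arg\max_vz_v\},0)$
\end{algorithmic}
\end{algorithm}

We call a batch \emph{flagged} if it reaches the last line. The elements added in the while loop or in the last line are called \emph{private}. The following result is proved in the appendix.

\begin{lemma}\label{lem:batch}
Let the $\xi_v$ be independent exponential random variables with mean one, and let $\Delta=h(B')-h(B)$. Algorithm~\ref{alg:batch} evaluates $O(L^2)$ vectors of marginal gains, and:

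(a) $\E\langle x,g\rangle\le\E\Delta$;

(b) the expected number of private elements is at most $6\,\E\Delta/\tau$;

(c) the batch is flagged with probability at most $\frac{5L}{b\tau}\E\Delta+\|x\|_1/m$.
\end{lemma}

The main procedure is Algorithm~\ref{alg:main}. It takes an estimate $\Lambda>0$ of $f(S^*)$, and runs for up to $P$ epochs of $N$ batches each. Its design parameters are
\begin{gather*}
P=\lceil32L^2\epsilon^{-4}\rceil,\qquad\kappa=\frac{(1-2\epsilon)K}{PN},\qquad\eta=\frac{\kappa L}{\epsilon\Lambda},\\
\mu=\frac{\gamma(1-2\epsilon)}{P},\qquad a_k=(1+\mu)^{k-1-P}.
\end{gather*}
Note that $a_k\le1$ for $k\le P+1$. All random choices use the shared source, so the hosts of a group always agree.

\begin{algorithm}[t]
\caption{Distributed Multiplicative Weights}\label{alg:main}
\textbf{Input:} $h_0,\dots,h_{N-1}$, $K$, $\Lambda$\\
\textbf{Output:} $\bar S$
\begin{algorithmic}[1]
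\State $p=(1/m,\dots,1/m)$, and $S_c=\emptyset$ for all $c$
\For{$k=1,\dots,P$}
  \State Leave the loop if $\sum_ch_c(S_c)\ge\Lambda$
  \State $\pi_c=\Lambda/N+h_c(S_c)$, $\;w_c=\pi_c/\sum_{c'}\pi_{c'}$
  \State $\hat h_c(\cdot)=\min\{h_c(\cdot),h_c(S_c)+2\pi_c\}$
  \State $\tau_c=\pi_cN/(\epsilon^2K)$, $\;y^c=p$
  \For{$t=1,\dots,N$, all groups in parallel}
    \State Draw fresh clocks $\xi$, common to all groups
    \State $(S_c,g^c_t)=\textsc{Batch}(\hat h_c,S_c,\kappa y^c,\tau_c,\xi)$
    \State $y^c=y^c\exp(\eta a_kg^c_t/w_c)$
    \State In each block $\A$ of size $\ell(t)$, replace every $y^c$ by $\prod_{c'\in\A}(y^{c'})^{w_{c'}/w_\A}$, where $w_\A=\sum_{c'\in\A}w_{c'}$
  \EndFor
  \State $p=y^0/\|y^0\|_1$
\EndFor
\State $U=\bigcup_cS_c$; set $\bar S=U$ if $|U|\le K$, else $\bar S=\emptyset$
\end{algorithmic}
\end{algorithm}

In every executed epoch we have $\sum_c\pi_c\le2\Lambda$. It follows that
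\begin{equation}\label{eq:stable}
w_c\ge\frac1{2N},\qquad\frac{\eta\|g^c_t\|_\infty}{w_c}\le\frac{32\eta\Lambda N}{\epsilon^2K}\le\frac{32L}{\epsilon^3P}\le\epsilon .
\end{equation}
Consider an executed epoch $k$ with initial vector $p$. Let $y_t^c$ be the vector of group $c$ after the averaging in batch $t$, with $y^c_0=p$. Denote $r^c_t=\langle y^c_{t-1},g^c_t\rangle$ and
\begin{equation*}
R_k\triangleq\sum_{c,t}r^c_t,\qquad G_k\triangleq\sum_{c,t}g^c_t,\qquad\bar y_t\triangleq\max_cy^c_t .
\end{equation*}
The next lemma shows that an epoch acts as one centralized update, and bounds the total disagreement among the groups.

\begin{lemma}\label{lem:average}
In every executed epoch $k$:

(a) $y^c_N=p\exp(\eta a_kG_k)$ and $\|y^c_N\|_1\le1+(1+\epsilon)\eta a_kR_k$ for all $c$;

(b) $\bar y_t\ge p$ for all $t$, and $\sum_{t=0}^{N-1}\|\bar y_t-p\|_1\le4\eta NLR_k$.
\end{lemma}
\begin{proof}
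Fix $1\le t\le N$, let $t^-=t-\ell(t)$, and let $\A$ be a block of size $\ell(t)$. The groups in $\A$ hold a common vector $y^\A_t$ at time $t$. They also hold a common vector $y^\A_{t^-}$ at time $t^-$, since $t^-=0$ or $\ell(t^-)>\ell(t)$. In the batches $t^-<j\le t$, they average only among themselves. Such averaging preserves $\sum_{c\in\A}w_c\ln y^c$, so
\begin{equation}\label{eq:block}
y^\A_t=y^\A_{t^-}\exp\Big(\frac{\eta a_k}{w_\A}\sum_{c\in\A}\sum_{t^-<j\le t}g^c_j\Big)\ge y^\A_{t^-}.
\end{equation}
By the weighted AM--GM inequality, averaging does not increase $\sum_{c\in\A}w_c\|y^c\|_1$. By \eqref{eq:stable} and the bound $e^u\le1+(1+\epsilon)u$ on $[0,\epsilon]$, the update of group $c$ in batch $j$ increases this sum by at most $(1+\epsilon)\eta a_kr^c_j$. Hence
\begin{equation}\label{eq:mass}
\|y^\A_t-y^\A_{t^-}\|_1\le\frac{(1+\epsilon)\eta a_k}{w_\A}\sum_{c\in\A}\sum_{t^-<j\le t}r^c_j .
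\end{equation}
Taking $t=N$ proves (a).

For (b), let $D_t\ge0$ be the sum of $y^\A_t-y^\A_{t^-}$ over all blocks of size $\ell(t)$. Since $w_\A\ge\ell(t)/(2N)$, inequality \eqref{eq:mass} gives
\begin{equation}\label{eq:Dt}
\ell(t)\|D_t\|_1\le4\eta N\sum_c\sum_{t^-<j\le t}r^c_j .
\end{equation}
Telescoping along $t,t^-,(t^-)^-,\dots$ down to zero yields $0\le y^c_t-p\le D_t+D_{t^-}+\cdots$ for every $c$. The same bound therefore holds for $\bar y_t-p$. A given $D_j$ appears in it exactly when $j\le t<j+\ell(j)$. Thus the sum in (b) is at most $\sum_{j=1}^{N-1}\ell(j)\|D_j\|_1$. Intervals $(j^-,j]$ of equal length are disjoint, and there are $\log_2N\le L$ lengths. Summing \eqref{eq:Dt} proves (b).
\end{proof}

\begin{remark}\label{rem:bits}
By \eqref{eq:block}, averaging only requires block sums of the vectors $g^c_j$ and of the values $h_c(S_c)$. These are obtained from Lemma~\ref{lem:groups}(b), so the weight vectors are never transmitted. Suppose that the $f_i$ and $n\Lambda$ take integer values bounded by a polynomial in $mn$. Then every transmitted number is a polynomially bounded multiple of $1/(nN)$, and $O(m\log(mn))$ bits per message suffice.
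\end{remark}

\section{Convergence Analysis}
We now show that $U$ is feasible with high probability and has a large value. For an executed epoch $k$, let $F_k=\sum_c\hat h_c(S_c)$ at the end of the epoch, and let $F_0=0$. For an epoch that is not executed, let $F_k=\max\{F_{k-1},\Lambda\}$, $R_k=0$ and $G_k=0$. The stopping rule, the truncation and monotonicity give
\begin{equation}\label{eq:F}
0=F_0\le F_1\le\dots\le F_P\le\min\{5\Lambda,f(U)\}.
\end{equation}
The gains $\Delta$ of all calls to Algorithm~\ref{alg:batch} in epoch $k$ sum to at most $F_k-F_{k-1}$. Applying Lemma~\ref{lem:batch}(a) conditionally on the earlier batches, we obtain
\begin{equation}\label{eq:R}
\kappa\,\E R_k\le\E[F_k-F_{k-1}].
\end{equation}
Together with Lemma~\ref{lem:average}(b), this gives
\begin{equation}\label{eq:extra}
\kappa\,\E\sum_{k}\sum_{t=0}^{N-1}\|\bar y_t-p\|_1\le20\eta NL\Lambda\le\frac{20KL^2}{\epsilon P}\le\epsilon^3K,
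\end{equation}
where the outer sum is over the executed epochs.

\begin{lemma}\label{lem:size}
$\Pr[|U|>K]\le32\epsilon$.
\end{lemma}
\begin{proof}
An element added in batch $t$ is private, or satisfies $\xi_v\le\kappa p_v$, or satisfies $\kappa p_v<\xi_v\le\kappa\bar y_{t-1,v}$. The number of elements of the second kind in one batch has conditional mean and variance at most $\kappa$. There are at most $PN$ batches, and $\kappa PN=(1-2\epsilon)K$. By Chebyshev's inequality for the sum of the centered counts, the total exceeds $(1-\epsilon)K$ with probability at most $1/(\epsilon^2K)\le\epsilon$.

By \eqref{eq:extra}, the expected number of elements of the third kind is at most $\epsilon^3K$. Since $\tau_c\ge\Lambda/(\epsilon^2K)$, Lemma~\ref{lem:batch}(b) and \eqref{eq:F} bound the expected number of private elements by $30\epsilon^2K$. By Markov's inequality, these two kinds together exceed $\epsilon K$ with probability at most $31\epsilon$.
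\end{proof}

\begin{lemma}\label{lem:value}
If $f(S^*)\le\Lambda\le2f(S^*)$, then $\E F_P\ge(1-e^{-\gamma}-17\epsilon)f(S^*)$.
\end{lemma}
\begin{proof}
Let $u_{c,k}\in[0,2]$ be the increase of $\hat h_c(S_c)$ during an executed epoch $k$, divided by $\pi_c$. Call a batch of group $c$ \emph{bad} if it is flagged or lies in an epoch with $u_{c,k}>1$. Let $Y_c$ be the number of bad batches of group $c$.

From one epoch to the next, $\pi_c$ grows by a factor of at least $1+u_{c,k}$, and it lies in $[\Lambda/N,2\Lambda]$ in all executed epochs. Hence $\prod_k(1+u_{c,k})\le6N\le m$. Since $u\le2\ln(1+u)$ on $[0,2]$, we get $\sum_ku_{c,k}\le2L$. By \eqref{eq:bN}, we have $\pi_c/(b\tau_c)\le4N$. By \eqref{eq:extra}, the norms of the rates used by group $c$ have expected sum at most $K\le m$. Lemma~\ref{lem:batch}(c) therefore gives
\begin{equation}\label{eq:bad}
\E Y_c\le(N+20LN)\,2L+1\le2\epsilon PN .
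\end{equation}

Consider a batch that is not bad, and the set $S=S(s_0)$ at which $g^c_t$ is evaluated. The value $\hat h_c(S)$ is at least $\pi_c$ below the truncation level. All entries of $g^c_t$ are at most $16\tau_c$, which is less than $\pi_c$ by \eqref{eq:Nsmall}. The truncation is thus inactive, so $h_c(S)=\hat h_c(S)$ and $g^c_t=h_c(\cdot|S)$. By \eqref{eq:ratio} and monotonicity,
\begin{equation*}
\sum_{v\in S^*}g^c_{t,v}\ge\gamma\big(h_c(S^*)-\hat h_c(S_c)\big),
\end{equation*}
where $S_c$ is taken at the end of the epoch. For a bad batch, the same holds after subtracting $h_c(S^*)$ on the right. For an epoch that is not executed, $f(S^*)-F_k\le0$. Since $\gamma\kappa N/K=\mu$ and $\kappa/K\le1/(PN)$, summing and using \eqref{eq:bad} yields
\begin{multline}\label{eq:low}
\frac\kappa K\,\E\sum_{k=1}^Pa_k\sum_{v\in S^*}G_{k,v}\\
\ge\mu\sum_{k=1}^Pa_k\big(f(S^*)-\E F_k\big)-2\epsilon f(S^*).
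\end{multline}

The entries of $p$ start at $1/m$ and never exceed one. By Lemma~\ref{lem:average}(a), every $v$ therefore satisfies
\begin{equation*}
\sum_ka_kG_{k,v}\le L/\eta+(1+\epsilon)\sum_ka_kR_k .
\end{equation*}
Using $|S^*|\le K$, \eqref{eq:F} and \eqref{eq:R}, the left side of \eqref{eq:low} is at most $6\epsilon\Lambda+\sum_ka_k\E[F_k-F_{k-1}]$. Because $a_{k+1}=(1+\mu)a_k$ and $a_{P+1}=1$, we have
\begin{equation*}
\sum_{k=1}^Pa_k\big(F_k-F_{k-1}+\mu F_k\big)=F_P
\end{equation*}
and $\mu\sum_ka_k=1-(1+\mu)^{-P}$. Thus $\E F_P\ge(1-(1+\mu)^{-P}-14\epsilon)f(S^*)$. Finally, $P\ln(1+\mu)\ge P\mu-P\mu^2\ge\gamma-3\epsilon$, which implies $(1+\mu)^{-P}\le e^{-\gamma}+3\epsilon$.
\end{proof}

These lemmas lead to our first main result, which holds for all $K$.

\begin{theorem}\label{thm:upper}
Consider Problem \eqref{eq:problem} on any connected graph $\G$ under Assumption~\ref{as:model}, and let $\epsilon\in(0,1/4)$. In
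\begin{equation*}
O\big(\epsilon^{-4}\,d_\nu(\G)\log^5m\big)
\end{equation*}
communication steps, the agents can agree on a set $\bar S$ with $|\bar S|\le K$ and
\begin{equation*}
\E f(\bar S)\ge(1-e^{-\gamma}-340\epsilon)f(S^*).
\end{equation*}
Each message contains $O(m)$ numbers, and each agent evaluates its function $\mathrm{poly}(m,1/\epsilon)$ times.
\end{theorem}
\begin{proof}
We may assume that $m\ge2$ and $\gamma>\epsilon$, since the claim is trivial otherwise. If $K<2500\epsilon^{-4}$, the agents run the greedy algorithm with exact sums over a breadth-first tree. This takes $O(Kd(\G))$ steps and returns a set of value at least $(1-e^{-\gamma})f(S^*)$ \cite{das}.

Otherwise, the agents compute $\Lambda_0=\max_vf(\{v\})$. By \eqref{eq:ratio}, $\Lambda_0\le f(S^*)\le K\Lambda_0/\gamma\le m^2\Lambda_0$, so we may assume $\Lambda_0>0$. They run Algorithm~\ref{alg:main} with $\Lambda=2^j\Lambda_0$ for $j=0,\dots,2L$, and keep the best output. One of these runs has $f(S^*)\le\Lambda\le2f(S^*)$. For this run, \eqref{eq:F} and Lemmas~\ref{lem:size} and~\ref{lem:value} give
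\begin{equation*}
\E f(\bar S)\ge\E F_P-5\Lambda\cdot32\epsilon\ge(1-e^{-\gamma}-337\epsilon)f(S^*).
\end{equation*}

By Lemmas~\ref{lem:groups}(a) and~\ref{lem:batch}, the $N$ batches of an epoch take $O(L^2d_\nu)$ steps. Blocks of size $q$ average at most $N/q$ times per epoch, so all averaging takes $O(Ld_\nu)$ steps by Lemma~\ref{lem:groups}(b). Starting an epoch, forming $U$ and evaluating $f(\bar S)$ each take $O(d_\nu)$ steps. There are $O(LP)=O(\epsilon^{-4}L^3)$ epochs in total.
\end{proof}

\section{Lower Bound on the Number of Communication Steps}
In this section, we show that $d_\nu(\G)$ steps are necessary on every graph, up to logarithmic factors. Local computation is unrestricted, and each message consists of $\beta\ge1$ bits. The symbols used in the algorithm are not needed again, and some are reused below.

The hard instance hides a sequence of words. Each agent in a well-separated set holds a large tree of candidate sequences, and cannot tell which branch is the true one. The agents have to discover the words in order, and each word costs an exchange between distant agents. We first find a suitable set of agents.

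\begin{lemma}\label{lem:packing}
There are integers $1\le H\le\nu-1$ and $\rho\ge1$, and $H+1$ agents at pairwise distance at least $\rho$, such that $H\rho\ge d_\nu/(1+\ln\nu)$.
\end{lemma}
\begin{proof}
Order a set that attains $d_\nu$ as $z_0,z_1,\dots$, where each $z_j$ is a remaining node farthest from its predecessors. Let $\rho_j$ be the distance from $z_j$ to its predecessors. The $\rho_j$ are nonincreasing, so $z_0,\dots,z_j$ are pairwise at distance at least $\rho_j$. Joining each node to its nearest predecessor shows that $d_\nu\le\sum_j\rho_j\le(1+\ln\nu)\max_jj\rho_j$. Take $H$ to be a maximizing index and $\rho=\rho_H$.
\end{proof}

We call one of these agents the \emph{observer}, and the others \emph{holders} $1,\dots,H$. Only the holders will have nonzero functions.

Let $\Sigma$ be a vector space over $\mathbb{F}_2$ with $H<|\Sigma|\le2H$, and fix distinct nonzero $\sigma_1,\dots,\sigma_H\in\Sigma$. Let $r\ge0$ and $J\ge1$ be integers. Let $\mathcal C\subseteq\{0,1\}^J$ be a code of size $C$ in which distinct codewords differ in at least $J/4$ positions. For $a\in\mathcal C$, write $\sigma_ia=(a_l\sigma_i)_{l\le J}\in\Sigma^J$.

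Holder $i$ has a \emph{table} $X_i$, which assigns a word in $\Sigma^J$ to each sequence of at most $r$ codewords. A \emph{path} $u=(u_1,\dots,u_r)\in\mathcal C^r$ determines the words
\begin{align*}
W_i^j(u)&=X_i(u_1,\dots,u_{j-1})+\sigma_iu_j,\quad1\le j\le r,\\
W_i^{r+1}(u)&=X_i(u).
\end{align*}
The distribution $\mathcal D_r$ is defined as follows. Draw words $w^1,\dots,w^{r+1}\in\Sigma^J$ and paths $u^1,\dots,u^H$ independently and uniformly. Set the $r+1$ entries of $X_i$ along $u^i$ so that $W_i^j(u^i)=w^j$ for all $j$. Draw all other entries independently and uniformly.

In one round of a \emph{blackboard protocol}, all holders simultaneously publish messages of fixed lengths. The next lemma, proved in the appendix, says that $r$ rounds reveal little about the last word.

\begin{lemma}\label{lem:rounds}
Consider a randomized blackboard protocol with $r$ rounds and at most $\Gamma$ bits in total per round. Suppose that a set $T\subseteq\{1,\dots,J\}\times\Sigma$ with $|T|\le K$ is computed from the messages and the shared randomness. Under $\mathcal D_r$,
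\begin{equation*}
\E\big|\{l:(l,w^{r+1}_l)\in T\}\big|\le K/|\Sigma|+Jr\sqrt{\Gamma/C}.
\end{equation*}
\end{lemma}

We now turn the tables into objective functions. Suppose that $\delta>0$, and that $V$ contains $\{1,\dots,r+1\}\times\{1,\dots,J\}\times\Sigma$. For a path $u$, define
\begin{align*}
O_i(u)&=\{(j,l,W^j_i(u)_l):j\le r+1,\ l\le J\},\\
\Omega_i(u)&=\{(j,l,W^j_i(u)_l+\sigma_i):j\le r,\ l\le J\}\\
&\qquad\cup\{(r+1,l,W^{r+1}_i(u)_l):l\le J\},
\end{align*}
and let
\begin{equation*}
\psi_i(S)=-\frac1\delta\ln\Big(C^{-r}\sum_{u\in\mathcal C^r}e^{-\delta|S\cap\Omega_i(u)|}\Big).
\end{equation*}

\begin{lemma}\label{lem:hard}
For any tables, $\psi_i\in\F$. Under $\mathcal D_r$, let $O=\{(j,l,w^j_l):j\le r+1,\ l\le J\}$, and let $O'$ be its part with $j=r+1$. Then $\psi_i(O)\ge J/4$ for all $i$, and every $S\subseteq V$ satisfies
\begin{equation*}
\frac1H\sum_{i=1}^H\psi_i(S)\le|S\cap O'|+\frac{|S|}H+\frac{r\ln C}\delta .
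\end{equation*}
\end{lemma}
\begin{proof}
The function $\psi_i$ is monotone, and $\psi_i(\emptyset)=0$. Given $B$, draw $u$ with probability proportional to $e^{-\delta|B\cap\Omega_i(u)|}$, and let $q_v=\Pr[v\in\Omega_i(u)]$. By Jensen's inequality,
\begin{equation*}
\psi_i(A|B)=-\frac1\delta\ln\E e^{-\delta|(A\setminus B)\cap\Omega_i(u)|}\le\sum_{v\in A\setminus B}q_v .
\end{equation*}
For $v\notin B$, we have
\begin{equation*}
\psi_i(v|B)=-\frac1\delta\ln\big(1-(1-e^{-\delta})q_v\big)\ge\frac{1-e^{-\delta}}\delta q_v\ge\gamma q_v .
\end{equation*}
Hence $\psi_i\in\F$. The definition of $\psi_i$ also gives
\begin{equation}\label{eq:softmin}
0\le\psi_i(S)-\min_u|S\cap\Omega_i(u)|\le\frac{r\ln C}\delta .
\end{equation}

We claim that $|O_i(u')\cap\Omega_i(u)|\ge J/4$ for all paths $u,u'$. If $u=u'$, the last level contributes $J$ elements. Otherwise, let $j$ be the first index with $u_j\ne u'_j$. In each of the at least $J/4$ positions $l$ where these codewords differ, $W^j_i(u')_l=W^j_i(u)_l+\sigma_i$. This proves the claim. Since $O=O_i(u^i)$, we get $\psi_i(O)\ge J/4$ from \eqref{eq:softmin}.

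Finally, $\Omega_i(u^i)$ consists of $O'$ and the elements $(j,l,w^j_l+\sigma_i)$ with $j\le r$. The latter sets are disjoint for different $i$. Using $u=u^i$ in \eqref{eq:softmin} and averaging over $i$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider Problem \eqref{eq:problem} on any connected graph $\G$ under Assumption~\ref{as:model}. Let $\alpha,\gamma\in(0,1]$ and $m\ge2\nu K/\alpha$. Every algorithm with ratio $\alpha$ and messages of $\beta$ bits takes at least
\begin{equation*}
\frac{\alpha\,d_\nu(\G)}{1000\,(1+\ln\nu)\sqrt{\ln C}},\qquad C=\lceil10^4n^5\beta/\alpha^2\rceil,
\end{equation*}
communication steps. This holds even if the local functions are restricted to integer values at most $5m^3$.
\end{theorem}
\begin{proof}
Take $H$ and $\rho$ from Lemma~\ref{lem:packing}, and let
\begin{equation*}
r=\Big\lfloor\frac{\alpha H}{1000\sqrt{\ln C}}\Big\rfloor .
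\end{equation*}
It suffices to show that an algorithm with fewer than $(r+1)\rho$ steps cannot have ratio $\alpha$. We treat all of its randomness as shared.

Such an algorithm can be simulated by $r$ blackboard rounds. In round $j$, each holder publishes everything that it sends in steps $(j-1)\rho+1,\dots,j\rho$. A message sent by another holder in step $s$ cannot affect what this holder sends before step $s+\rho$. The holder can therefore compute these messages from its own function and the earlier rounds, by simulating the agents with zero functions. Similarly, a message sent by a holder after step $r\rho$ cannot affect what the observer receives before step $(r+1)\rho$. The observer's output $\bar S$ is thus determined by the blackboard and the shared randomness. Each round has at most $\Gamma=n^3\beta$ bits.

If $r=0$, give one holder the function $|S\cap O|$ for a uniformly random set $O$ of size $K$, and give all other agents the zero function. Then $\bar S$ is independent of $O$, and $\E|\bar S\cap O|\le K^2/m<\alpha K$, as required.

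Now let $r\ge1$. Then $1000\le H\le1+\sqrt{\delta K}$, so $H^2\le2\delta K$ and $\delta K\ge1$. Let $J=\lfloor K/(r+1)\rfloor\ge K/(4r)$. The choice of $r$ gives
\begin{equation}\label{eq:params}
\frac KH\le\frac{\alpha J}{250},\qquad1\le\frac{r\ln C}\delta\le\frac{8r^2J\ln C}{H^2}\le\frac{\alpha J}{1000}.
\end{equation}
In particular, $C\le e^{J/8}$. By Hoeffding's inequality, a Hamming ball of radius $J/4$ contains at most an $e^{-J/8}$ fraction of $\{0,1\}^J$. The code $\mathcal C$ can therefore be chosen greedily. The construction uses at most $2HK\le m$ elements.

Draw the tables from $\mathcal D_r$, and give holder $i$ the function
\begin{equation*}
f_i(S)=\lceil3K^2\psi_i(S)\rceil+2K|S| .
\end{equation*}
Its values are integers at most $5m^3$. For $v\notin B$ and any $A$,
\begin{align*}
f_i(v|B)&\ge3K^2\psi_i(v|B)+2K-1,\\
f_i(A|B)&\le3K^2\psi_i(A|B)+(2K+1)|A\setminus B| .
\end{align*}
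Since $\delta K\ge1$, we have $2K-1\ge\gamma(2K+1)$, so $f_i\in\F$. Moreover, $\psi_i\le f_i/(3K^2)\le\psi_i+1$ on feasible sets.

Let $\tilde f=nf/(3K^2H)$. The set $O$ is feasible, and $\tilde f(O)\ge J/4$ by Lemma~\ref{lem:hard}. Since $r\le n$, we have $r\sqrt{\Gamma/C}\le\alpha/100$. Lemmas~\ref{lem:rounds} and~\ref{lem:hard} and \eqref{eq:params} then give
\begin{equation*}
\E\tilde f(\bar S)\le\frac{2K}H+\frac{\alpha J}{100}+\frac{r\ln C}\delta+1\le\frac{\alpha J}{50}.
\end{equation*}
Hence the ratio is less than $\alpha$ on some input.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} and Remark~\ref{rem:bits} combine as follows.

\begin{corollary}\label{cor:main}
Fix $\epsilon>0$, and suppose that $\epsilon\le\alpha\le1-e^{-\gamma}-\epsilon$ and $m\ge2\nu K/\epsilon$. Consider local functions in $\F$ with integer values at most $5m^3$. Let the message length be at least a sufficiently large multiple of $m\log(mn)$ bits, and at most polynomial in $mn$. Under Assumption~\ref{as:model}, on every connected graph $\G$, the least number of communication steps of an algorithm with ratio $\alpha$ is
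\begin{equation*}
\tilde\Theta\big(d_\nu(\G)\big),\qquad\nu=2+\lfloor\sqrt{(1-\gamma)K}\rfloor .
\end{equation*}
\end{corollary}

For example, the number of steps is $\tilde\Theta(\min\{n,\nu\})$ on the complete graph, $\tilde\Theta(\sqrt{n\min\{n,\nu\}})$ on the square grid, and $\tilde\Theta(n)$ on the path. If $(1-\gamma)K=O(1)$, only the diameter matters. If $(1-\gamma)K\ge n^2$, then $d_\nu(\G)=n-1$ for every graph, and adding links saves at most logarithmic factors.

The results also show why repeated global consensus cannot be optimal in general. A network-wide sum takes one step on the complete graph. By Theorem~\ref{thm:lower}, any algorithm that communicates only through such sums needs $\tilde\Omega(\min\{n,\nu\})$ of them in sequence. On a path with $\nu\ge n$, this takes $\tilde\Omega(n^2)$ steps, while Algorithm~\ref{alg:main} takes a nearly linear number.

\section{Conclusions}
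We showed that the number of communication steps needed to maximize an average of approximately submodular functions is, up to logarithmic factors, the Steiner diameter of the network for about $\sqrt{(1-\gamma)K}$ terminals. With that many steps the agents can approach the greedy guarantee, and with substantially fewer they cannot attain any constant ratio. We did not optimize the constants or the logarithmic factors. Unlike the algorithm of \cite{ye}, ours uses shared randomness and knowledge of the whole graph. Whether a deterministic algorithm can match it remains open, as does the complexity for ground sets smaller than those in Theorem~\ref{thm:lower}.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:batch}:}
Every pass of the while loop, except possibly the last, at least halves $|X|$. Each pass makes at most $L+1$ tests, since $b\le m$. This bounds the number of evaluations.

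Condition on $B_0$, and let $\phi(s)=\E h(S(s))$. This function is smooth and nondecreasing. Since the clocks are memoryless,
\begin{equation}\label{eq:phi}
\phi'(s)=\E\langle x,h(\cdot|S(s))\rangle .
\end{equation}
Hence $\E\langle x,z\rangle=\phi(1)-\phi(0)$. As $g\le z$ and $B\subseteq B_0\subseteq S(1)\subseteq B'$, part (a) follows.

In a flagged batch, $B'$ contains $S(s_0)$ and an element of marginal gain above $16\tau$ at that set, so $\Delta>16\tau$. The probability of a flag is therefore at most $\E\Delta/(16\tau)$. If $b<L$, the while loop is skipped, and this proves (b) and (c). Assume from now on that $b\ge L$. Then $b\ge2$, so $b\delta\le1/2$ and $\gamma^b\ge1/2$.

\emph{The while loop.} Applying \eqref{eq:ratio} to two elements $u,v$ gives
\begin{equation*}
\gamma h(v|S\cup\{u\})\le h(v|S)+\delta h(u|S).
\end{equation*}
Let $\Delta_0=h(B_0)-h(B)$. Iterating this inequality at most $b$ times, we obtain
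\begin{equation}\label{eq:near}
h(v|S')\le2h(v|S)+\Delta_0/b
\end{equation}
whenever $B\subseteq S\subseteq S'\subseteq B_0$.

Call a draw \emph{rich} if, just before it, more than half of $X$ has marginal gain above $\tau$. Let $Q$ be the final number of draws, and let $Q'$ be the number of rich draws. A rich draw has conditional expected gain at least $\tau/2$, so $\E Q'\le2\E\Delta_0/\tau$.

Suppose that $\Delta_0\le b\tau$. The first draw of each pass is rich. If a pass ends at an index $j\ge2$, then more than half of $X$ had gain above $3\tau$ after $j/2$ draws. By \eqref{eq:near}, these elements had gain above $\tau$ at all earlier times, so the first $j/2$ draws were rich. Thus $Q\le2Q'$. If instead $\Delta_0>b\tau$, then $Q\le b<\Delta_0/\tau$. In both cases $Q\le2Q'+\Delta_0/\tau$, so
\begin{equation}\label{eq:Q}
\E Q\le5\,\E\Delta/\tau .
\end{equation}
Adding the probability of a flag proves (b).

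Let $M(s)=\max_vh(v|S(s))$. If $Q<b$, the loop ended with $X=\emptyset$, so each element had gain at most $3\tau$ at some time. If also $\Delta_0\le b\tau$, then $M(0)\le7\tau$ by \eqref{eq:near}. Markov's inequality and \eqref{eq:Q} give
\begin{equation}\label{eq:M0}
\Pr[M(0)>7\tau]\le6\,\E\Delta/(b\tau).
\end{equation}

\emph{The sampling phase.} Condition on $B_0$ again. For $s\le s'$, define
\begin{equation*}
Z(s,s')=\!\!\sum_{v\in S(s')\setminus S(s)}\!\!h(v|S(s))-\gamma h(S(s')|S(s)),
\end{equation*}
which is nonnegative by \eqref{eq:ratio}. Applying \eqref{eq:ratio} to the sets $S(s')\cup\{v\}$ and $S(s)$ yields
\begin{equation}\label{eq:M}
\gamma M(s')\le M(s)+Z(s,s').
\end{equation}
Given $S(s)$, an element $v\notin S(s)$ enters by time $s'$ with probability at most $(s'-s)x_v$. By \eqref{eq:phi},
\begin{equation}\label{eq:EZ}
\E Z(s,s')\le(s'-s)\phi'(s)-\gamma\big(\phi(s')-\phi(s)\big).
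\end{equation}

Let $\theta=2^{L/b}\le1+L/b$, $s_j=s_0\theta^{-j}$ and $Z=\sum_{j\ge1}Z(s_j,s_{j-1})$. Summing \eqref{eq:EZ} gives
\begin{equation*}
\E[Z\mid s_0]\le(\theta-1)\sum_{j\ge1}s_j\phi'(s_j)-\gamma\big(\phi(s_0)-\phi(0)\big).
\end{equation*}
We average over $s_0$. Let $I=\int_0^1(1-u)\phi'(u)\,du\le\phi(1)-\phi(0)$. The mean of $\phi(s_0)-\phi(0)$ is $I$. Substituting $u=s_j$ in the $j$th summand, the mean of the first term is
\begin{equation*}
\int_0^1u\phi'(u)\,(\theta-1)\!\!\sum_{j\ge1:\,\theta^j\le1/u}\!\!\theta^j\,du\le\theta I,
\end{equation*}
because the geometric sum times $\theta-1$ is at most $\theta(1/u-1)$. Removing the conditioning on $B_0$, we conclude that
\begin{equation}\label{eq:Z}
\E Z\le(\theta-\gamma)\E\Delta\le(L+1)\E\Delta/b .
\end{equation}

Iterating \eqref{eq:M} $b$ times gives $M(s_0)\le2(M(s_b)+Z)$. A flag therefore requires $M(0)>7\tau$, or $Z>\tau$, or $S(s_b)\ne B_0$. Since $s_b\le2^{-L}\le1/m$, the last event has probability at most $\|x\|_1/m$. By \eqref{eq:M0} and \eqref{eq:Z}, the first two have total probability at most $(L+7)\E\Delta/(b\tau)\le5L\,\E\Delta/(b\tau)$. This proves (c).\hfill\QED

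\subsection*{Proof of Lemma~\ref{lem:rounds}:}
We use induction on $r$, and call the quantity inside the expectation the payoff. It lies in $[0,J]$. For $r=0$, the set $T$ is independent of $w^1$, so the expected payoff is at most $K/|\Sigma|$.

Let $r\ge1$. By fixing all random choices, we may assume that the protocol is deterministic. Let $M=(M_1,\dots,M_H)$ be the messages of the first round. For $a\in\mathcal C$, let $X_i^a$ be the subtable of $X_i$ on the sequences that start with $a$. Define $Y_i=X_i^{u^i_1}$, $Z_i=(X_i(\emptyset),u^i_1)$, and
\begin{equation*}
Y=(Y_1,\dots,Y_H,w^{r+1}),\qquad Z=(Z_1,\dots,Z_H).
\end{equation*}
Then $Y$ is an instance of $\mathcal D_{r-1}$ together with its last word, and it is independent of $Z$. The table $X_i$ is determined by $Z_i$, $Y_i$ and $C-1$ further subtables, which are uniform and independent of everything else. Given $(Y,Z)$, the tables are therefore independent, and the law of $X_i$ depends only on $(Y_i,Z_i)$. Writing $\mathbb H$ for entropy and $\mathbb I$ for mutual information, in bits, we obtain
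\begin{align*}
\mathbb I(Z,M;Y)&=\mathbb H(M|Z)-\sum_i\mathbb H(M_i|Y_i,Z_i)\\
&\le\sum_i\mathbb I(M_i;Y_i|Z_i).
\end{align*}

For a single holder $i$, the table $X_i$ is uniform and independent of $u^i$, because the words $w^j$ are independent and uniform. In particular, its root entry and its $C$ subtables are independent. Hence
\begin{equation*}
\mathbb I(M_i;Y_i|Z_i)=\frac1C\sum_{a\in\mathcal C}\mathbb I\big(M_i;X_i^a\,|\,X_i(\emptyset)\big)\le\frac{\mathbb H(M_i)}C .
\end{equation*}
It follows that $\mathbb I(Z,M;Y)\le\Gamma/C$. By Pinsker's inequality, the joint law of $(Z,M)$ and $Y$ is within total variation distance $\sqrt{\Gamma/C}$ of the product of their laws.

We now construct a protocol with $r-1$ rounds for $\mathcal D_{r-1}$. The holders draw $(Z,M)$ from its marginal law with shared randomness. Holder $i$ regards its input as $Y_i$, and privately draws $X_i$ from its conditional law given $(Z_i,Y_i,M_i)$. It chooses $X_i$ arbitrarily if this condition has probability zero. The holders then run rounds $2,\dots,r$ of the original protocol, with $M$ as the first round.

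Under $\mathcal D_r$, the tables given $(Z,M,Y)$ are independent and have exactly these conditional laws, since $M_i$ is a function of $X_i$. The expected payoffs of the two protocols thus differ by at most $J\sqrt{\Gamma/C}$. The induction hypothesis completes the proof.\hfill\QED

\end{document}
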